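\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage[linesnumbered, boxruled, lined]{algorithm2e}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent\textbf{#1}\par\nopagebreak}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{3mm}}
\newcommand{\D}{\mathcal{D}}

\IEEEoverridecommandlockouts
\title{\LARGE \bf
On Order-Optimal Bounds for Greedy Sensor Selection in Stable Linear Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the greedy algorithm for choosing $q$ sensors to minimize the trace of the steady state {\it a priori} Kalman error covariance. The system is stable, the noise covariances are positive definite, and the sensor noises may be correlated. We prove that the ratio of the greedy cost to the optimal cost is at most $2\min\{\alpha,\eta,\chi\sqrt{\eta}\}$. Here $\alpha$ is the ratio of the open loop state variance to the state noise variance, $\chi$ measures transient growth and noise anisotropy, and $\eta$ is one plus the peak signal-to-noise ratio of a single sensor, adjusted for correlation. The earlier bounds of Zhang, Ayoub and Sundaram and of Liu are always at least $3\alpha/8$. For contractive dynamics with isotropic state noise our bound is $O(\sqrt{\eta})$, whereas the worst case ratio in static estimation is linear in $\eta$. When vector-valued sensors are allowed, the bound is tight up to an absolute constant for every choice of upper limits on the three parameters, and no polynomial time algorithm improves it by more than an absolute constant unless P${}={}$NP. In the contractive isotropic case we prove matching lower bounds with scalar sensors as well.
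\end{abstract}

\section{INTRODUCTION}

A designer who can install only a few of the available sensors would like to choose those that give the Kalman filter the smallest error. This is the Kalman filtering sensor selection (KFSS) problem. A common approach is the greedy algorithm, which repeatedly adds the sensor that lowers the error most. Its quality is measured by the performance ratio, which is its cost divided by the optimal cost.

In \cite{Zhang}, Zhang, Ayoub and Sundaram showed that KFSS is NP-hard and bounded the performance ratio of an arbitrary selection for stable systems. In \cite{Liu}, Liu sharpened this bound for the greedy algorithm under uncorrelated sensor noise, by subtracting a guaranteed gain for each step after the first. Liu also asked what happens when the sensor noise covariance is only diagonally dominant. Both bounds diverge as the system approaches instability, whatever the sensors are.

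In \cite{Ye}, Ye, Woodford, Roy and Sundaram proved that the greedy ratio is unbounded, and that no polynomial time algorithm has a constant ratio unless P${}={}$NP. A guarantee must therefore depend on the system. Their results do not determine the correct dependence.

Other works use submodularity \cite{Shamaiah} or its approximate versions \cite{Chamon,Kohara}. They treat finite horizons, and they control a surrogate cost or the reduction of the error. Recently, Mussmann \cite{Mussmann} bounded the performance ratio itself for static estimation with scalar measurements. He showed that its worst case is linear in the largest signal-to-noise ratio of one measurement. His work and Liu's are the closest to ours.

This paper makes two contributions to the {\it a priori} KFSS problem for stable systems with positive definite noise covariances and a limit on the number of sensors. The first is the bound
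\begin{equation}
\label{e:intro}
r_{greedy}\le\min\Big\{\alpha,\ \eta+1,\ \sqrt{2\chi^2\eta+1}\Big\},
\end{equation}
whose parameters are given in Definition 1. The state dimension, the number of candidates and the number of selected sensors do not appear in it. The first term is elementary. The second carries Mussmann's linear law over to steady state filtering, vector measurements and correlated noise. The third is the main new result. It shows that the ratio grows only as the square root of the signal-to-noise ratio when $\chi$ is bounded. Diagonally dominant noise covariances are a special case, so we also obtain a guarantee in the setting of Liu's question.

The second contribution is that \eqref{e:intro} has the right order in all three parameters at once. With vector-valued sensors, it is attained up to an absolute constant by a system with three sensors, and improving on it by more than an absolute constant is NP-hard. For contractive dynamics with isotropic state noise, we prove corresponding statements for scalar sensors.

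Section II sets up the problem, and Section III examines the existing bounds. Section IV derives the new upper bound. Section V constructs the worst case systems, and Section VI concludes.

\section{Problem Formulation}

The state $x_k\in\mathbb{R}^n$ and the output of each sensor $i$ in a finite set $Q$ obey
\begin{equation}
x_{k+1}=Ax_k+\omega_k,\qquad y_k^i=C_ix_k+v_k^i .
\end{equation}
The matrix $C_i$ may have several rows, and we call the sensor scalar if it has one. The processes $\omega_k$ and $v_k=(v_k^i)_{i\in Q}$ are independent of each other, zero mean, white and Gaussian, with covariances $W$ and $V$. The following assumption is in force throughout.

\head{Assumption 1}
The spectral radius of $A$ is less than one, $W\succ0$ and $V\succ0$.
\vspace{3mm}

For $S,T\subseteq Q$, let $C_S$ be the stack of the $C_i$ with $i\in S$, and let $V_{ST}$ be the corresponding block of $V$. We write $V_S=V_{SS}$ and abbreviate $\{i\}$ to $i$ in subscripts. The sensor noise is uncorrelated if $V=\diag(V_i)_{i\in Q}$. The information matrix of $S$ is $R_S=C_S^TV_S^{-1}C_S$. Terms containing $C_S$ or $V_S$ are zero when $S=\emptyset$. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are listed in decreasing order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

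We use a standard result on Kalman filtering \cite{Anderson}.

\head{Lemma 1}
For each $S\subseteq Q$, the {\it a priori} error covariance of the Kalman filter converges, from any initial covariance, to the unique positive definite solution $\Sigma(S)$ of
\begin{equation}
\label{e:dare}
\Sigma(S)=W+A\big(\Sigma(S)^{-1}+R_S\big)^{-1}A^T .
\end{equation}

The cost of $S$ is $J(S)=\tr\Sigma(S)$. Given $1\le q\le|Q|$, let $S_{opt}$ minimize $J$ over the sets of size $q$. Algorithm 1 is the greedy algorithm studied in \cite{Zhang,Liu}. All our results hold however ties are broken.

\begin{algorithm}
\caption{Greedy Sensor Selection}
$S_0\leftarrow\emptyset$\;
\For{$k=0,\dots,q-1$}{
choose $i\in Q\setminus S_k$ minimizing $J(S_k\cup\{i\})$\;
$S_{k+1}\leftarrow S_k\cup\{i\}$\;
}
\Return $S_q$\;
\end{algorithm}

The performance ratio of a selection $S$ is $J(S)/J(S_{opt})$, and $r_{greedy}$ is the performance ratio of $S_q$.

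\head{Definition 1}
Let $K=\sup_{t\ge0}\|A^t\|_2$, and let
\begin{equation}
h=\max_{i\in Q}\,\max_{|z|=1}\big\|V_i^{-1/2}C_i(zI-A)^{-1}W^{1/2}\big\|_2^2 .
\end{equation}
Let $m\in(0,1]$ be the largest number such that $V\succeq m\diag(V_i)_{i\in Q}$. Define
\begin{equation}
\alpha=\frac{J(\emptyset)}{\tr W},\quad
\eta=\frac{1+h}{m},\quad
\chi=K^2\sqrt{\frac{\lambda_1(W)}{\lambda_n(W)}} .
\end{equation}

The number $h$ is the largest signal-to-noise ratio of one sensor at one frequency. Each of $\alpha,\eta,\chi$ is at least one. For uncorrelated sensor noise, $\eta=1+h$. If $\|A\|_2\le1$ and $W$ is a multiple of the identity, then $\chi=1$.

\section{Existing Bounds on Greedy Performance}

This section recalls three approaches and the limits of each.

\subsection{Submodularity}

For a monotone submodular function that vanishes on the empty set, the greedy algorithm attains a fraction $1-1/e$ of the maximum \cite{Nemhauser}. Shamaiah, Banerjee and Vikalo applied this to a log determinant criterion \cite{Shamaiah}. The reduction $J(\emptyset)-J(S)$ is not submodular in general \cite{Zhang}. Approximate submodularity \cite{Das} still guarantees a fraction of the optimal reduction in static and finite horizon problems \cite{Chamon,Kohara,Harshaw}. Such a guarantee leaves a fixed fraction of $J(\emptyset)$ in the upper bound on the cost, so it says little when $J(S_{opt})$ is much smaller than $J(\emptyset)$.

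\subsection{The methods of Zhang et al. and Liu}

Suppose that the sensor noise is uncorrelated. Choose a nonsingular $P$ with $\sigma_1(PAP^{-1})<1$, let $\lambda^{max}=\max_{|S|\le q}\lambda_1(R_S)$, and put
\begin{align*}
\alpha_A&=\frac{\sigma_1^2(P)}{\sigma_n^2(P)\,\big(1-\sigma_1^2(PAP^{-1})\big)},\\
L&=\tr W+\frac{n\sigma_n^2(A)}{\lambda_1(W^{-1})+\lambda^{max}} .
\end{align*}
Zhang et al. \cite{Zhang} showed that $\alpha\le\alpha_A$ and $J(S_{opt})\ge L$. Hence every selection, including the empty one, has ratio at most $r_{old}=\alpha_A\tr(W)/L$. Theorem 1 of \cite{Liu} bounds $r_{greedy}$ by
\begin{equation*}
r_{Liu}=r_{old}-\frac{(q-1)\,\sigma_n^2(A)\,b}{L\,\|W^{-1}+B\|_2^2\,\big(1+\tr(\Sigma(\emptyset)B')\big)} .
\end{equation*}
Here $b=\min_i\tr R_i$, the matrix $B$ satisfies $B\succeq R_S$ whenever $|S|=q$, and $B'\succeq R_i$ for all $i$. The correction term is always small.

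\head{Lemma 2}
We have $r_{Liu}\ge r_{old}-\frac14$ and $r_{Liu}\ge\frac38\alpha_A\ge\frac38\alpha$.

\head{Proof}
Since $\tr W^{-1}\ge n^2/\tr W$ and $\tr B\ge qb$,
\[
\|W^{-1}+B\|_2^2\ge\Big(\frac{n}{\tr W}+\frac{qb}{n}\Big)^2\ge\frac{4qb}{\tr W}.
\]
Stability gives $\sigma_n(A)<1$. Therefore the correction is at most $\tr(W)/(4L)$, and $\tr W\le L\le2\tr W$. The first claim follows, and so does $r_{Liu}\ge\frac12(\alpha_A-\frac14)\ge\frac38\alpha_A$. \done

\subsection{Mussmann's method}

Consider the static cost $f(S)=\tr(H+\sum_{i\in S}c_ic_i^T)^{-1}$ with $H\succ0$, and let $h_0=\max_ic_i^TH^{-1}c_i$. Mussmann \cite{Mussmann} showed that $1/f$ is approximately submodular. He deduced that the greedy ratio is at most
\begin{equation}
\label{e:muss}
\big(1-e^{-1/(1+h_0)}\big)^{-1}\le h_0+1.582 .
\end{equation}
For $h_0\ge4$ he gave instances with ratio at least $(1+h_0)/5$. His proof uses the fact that one sensor makes a rank one change to the inverse covariance. This fails for \eqref{e:dare}, where a new sensor reports at every past time.

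\section{Our Contribution}

We first derive the bound \eqref{e:intro}. We then specialize it to contractive systems and to diagonally dominant sensor noise.

\subsection{Derivation of the Performance Ratio Upper Bound}

Given the current set $S$, we assign a score $d_i$ to each remaining sensor and prove two facts.
\begin{itemize}
\item Adding sensor $i$ lowers the cost by at least $d_i/(1+h)$.
\item If a group of sensors divides the cost by $\rho$, then its total score is at least $mJ(S)(\rho^2-1)/(4\chi^2)$.
\end{itemize}
The static argument of \cite{Mussmann} gives a total score that is linear in $\rho$. The quadratic growth in the second fact is what produces the square root in \eqref{e:intro}.

A \emph{trajectory} is a sequence $X=(X_0,X_1,\dots)$ of real $n\times n$ matrices for which
\[
\|X\|^2\triangleq\sum_{j\ge0}\|X_j\|_F^2<\infty .
\]
The index $j$ counts steps into the past. We use the same norm for sequences of other sizes, and matrices multiply sequences term by term. Put $X^+=(X_1,X_2,\dots)$ and $\D X=X-AX^+$. The energy of $X$ for the set $S$ is
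\begin{equation}
E_S(X)=\|W^{-1/2}\D X\|^2+\|V_S^{-1/2}C_SX^+\|^2 .
\end{equation}

The next lemma is the classical least squares description of the Kalman filter (see, for example, \cite{Willems}). We keep one remainder term from the completion of squares, because it is needed later.

\head{Lemma 3}
Let $S\subseteq Q$ and $Y=\Sigma(S)^{-1}$. Every trajectory satisfies
\begin{equation}
\label{e:energy}
\begin{split}
E_S(X)\ge{}&\tr(X_0^TYX_0)\\
&+\|W^{-1/2}\D X-W^{1/2}YX\|^2 .
\end{split}
\end{equation}
There is a trajectory $X^S$ with $X^S_0=\Sigma(S)$ and $E_S(X^S)=J(S)$. It attains the maximum in
\begin{equation}
\label{e:var}
J(S)=\max_X\big\{2\tr X_0-E_S(X)\big\}.
\end{equation}

\head{Proof}
Let $\Pi=(Y+R_S)^{-1}$, $U=\D X$, $\phi_j=\tr(X_j^TYX_j)$ and
\[
e_j=\tr\big(U_j^TW^{-1}U_j+X_{j+1}^TR_SX_{j+1}\big).
\]
Thus $E_S(X)=\sum_je_j$. For any sequence $X$,
\begin{equation}
\label{e:square}
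\begin{split}
e_j+\phi_{j+1}-\phi_j=\|W^{-1/2}U_j-W^{1/2}YX_j\|_F^2\\
+\|\Pi^{-1/2}X_{j+1}-\Pi^{1/2}A^TYX_j\|_F^2 .
\end{split}
\end{equation}
To check this, expand the right side. The squares of the two first terms add up to $e_j+\phi_{j+1}$. The cross terms add up to $-2\phi_j$, since $U_j+AX_{j+1}=X_j$. The squares of the two second terms add up to $\phi_j$, since $W+A\Pi A^T=Y^{-1}$ by \eqref{e:dare}. For a trajectory $\phi_j\to0$, so summing \eqref{e:square} gives \eqref{e:energy}.

Define $X_0^S=\Sigma(S)$ and $X^S_{j+1}=\Pi A^TYX^S_j$. By \eqref{e:dare} this sequence has $U_j=WYX_j^S$, so both squares in \eqref{e:square} vanish. For every $N$,
\[
\sum_{j<N}\|W^{1/2}YX^S_j\|_F^2\le\sum_{j<N}e_j=\phi_0-\phi_N\le J(S).
\]
As $W^{1/2}Y$ is invertible, $X^S$ is a trajectory, and $E_S(X^S)=\phi_0=J(S)$. Finally, for any trajectory, \eqref{e:energy} gives
\[
2\tr X_0-E_S(X)\le J(S)-\|Y^{1/2}(X_0-\Sigma(S))\|_F^2,
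\]
which proves \eqref{e:var}. \done

Fix $S$. For $T\subseteq Q\setminus S$, block inversion of $V_{S\cup T}$ gives
\begin{equation}
\label{e:schur}
E_{S\cup T}(X)=E_S(X)+\|\tilde V_T^{-1/2}\tilde C_TX^+\|^2,
\end{equation}
where
\[
\tilde C_T=C_T-V_{TS}V_S^{-1}C_S,\quad
\tilde V_T=V_T-V_{TS}V_S^{-1}V_{ST}.
\]
By \eqref{e:var} and \eqref{e:schur}, adding sensors never increases $J$. We define the score of a sensor $i\notin S$ as
\begin{equation}
d_i=\|V_i^{-1/2}\tilde C_i(X^S)^+\|^2 .
\end{equation}

For static problems with independent scalar measurements, the following estimate is a consequence of the Sherman--Morrison formula \cite{Mussmann,Harshaw}.

\head{Lemma 4}
For $i\notin S$, we have $J(S)-J(S\cup\{i\})\ge d_i/(1+h)$.

\head{Proof}
Write $X=X^S$, $\bar X=X^{S\cup\{i\}}$ and $Z=\bar X-X$. The quadratic functional in \eqref{e:var} is maximal at $X$, so its value at $\bar X$ is $J(S)-E_S(Z)$. Together with \eqref{e:schur}, this gives
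\[
J(S)-J(S\cup\{i\})=g_1^2+g_2^2,
\]
where $g_1,g_2\ge0$ are defined by
\begin{align*}
g_1^2&=\|W^{-1/2}\D Z\|^2,\\
g_2^2&=\|\tilde V_i^{-1/2}\tilde C_i\bar X^+\|^2+\|V_S^{-1/2}C_SZ^+\|^2 .
\end{align*}
By the definition of $\tilde C_i$,
\begin{equation}
\label{e:split}
\tilde C_iX^+=\big(\tilde C_i\bar X^++V_{iS}V_S^{-1}C_SZ^+\big)-C_iZ^+ .
\end{equation}
The matrix $V_i^{-1/2}\big[\,\tilde V_i^{1/2}\ \ V_{iS}V_S^{-1/2}\,\big]$ has orthonormal rows, because $\tilde V_i+V_{iS}V_S^{-1}V_{Si}=V_i$. Apply it to the stack of the two sequences that define $g_2$. This shows that $V_i^{-1/2}$ times the bracket in \eqref{e:split} has norm at most $g_2$.

Since $A$ is stable, $Z_j=\sum_{t\ge0}A^t(\D Z)_{j+t}$. Hence $V_i^{-1/2}C_iZ$ is obtained from $W^{-1/2}\D Z$ by a convolution, followed by restriction to $j\ge0$. The frequency response is $V_i^{-1/2}C_i(I-zA)^{-1}W^{1/2}$, whose spectral norm is at most $\sqrt h$ on $|z|=1$. Parseval's identity gives $\|V_i^{-1/2}C_iZ^+\|\le\sqrt h\,g_1$. Therefore
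\[
d_i\le(g_2+\sqrt h\,g_1)^2\le(1+h)(g_1^2+g_2^2),
\]
as claimed. \done

We now come to the central step. A trajectory with small increments $\D X$ cannot lose its size quickly. For scalar functions on a half line this is the familiar inequality $f(0)^2\le2\|f'\|_{L^2}\|f\|_{L^2}$. In our setting $A$ may rotate the trajectory by a large angle at every step, and it need not commute with the error covariance. We therefore follow only the singular values of the trajectory.

\head{Lemma 5}
For every trajectory $X$ and every $n\times n$ matrix $M\succ0$,
\begin{equation}
\frac{(\tr X_0)^2}{\tr M}\le2K^2\,\|\D X\|\,\|M^{-1}X\| .
\end{equation}

\head{Proof}
Let $\mu_k=\lambda_k(M)$, and for an $n\times n$ matrix $G$ define
\[
\Phi(G)=\sum_{k=1}^n\frac{\sigma_k^2(G)}{\mu_k}.
\]
We use $u^2-v^2\le2u(u-v)$, the Cauchy--Schwarz inequality and Mirsky's inequality (Appendix A) to obtain
\begin{equation}
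\label{e:phi}
\Phi(G)-\Phi(G')\le2\|G-G'\|_F\Big(\sum_k\frac{\sigma_k^2(G)}{\mu_k^2}\Big)^{1/2}.
\end{equation}
Take $G_j=A^jX_j$. Then $G_j-G_{j+1}=A^j(\D X)_j$, so
\[
\|G_j-G_{j+1}\|_F\le K\|(\D X)_j\|_F .
\]
Also $\sigma_k(G_j)\le K\sigma_k(X_j)$. Ruhe's inequality (Appendix A), applied to $X_jX_j^T$ and $M^{-2}$, gives
\[
\sum_k\frac{\sigma_k^2(X_j)}{\mu_k^2}\le\|M^{-1}X_j\|_F^2 .
\]
Substituting these estimates in \eqref{e:phi},
\[
\Phi(G_j)-\Phi(G_{j+1})\le2K^2\|(\D X)_j\|_F\|M^{-1}X_j\|_F .
\]
Since $G_j\to0$, summation and the Cauchy--Schwarz inequality give $\Phi(X_0)\le2K^2\|\D X\|\|M^{-1}X\|$. It remains to note that
\[
(\tr X_0)^2\le\Big(\sum_k\sigma_k(X_0)\Big)^2\le\Phi(X_0)\tr M .
\]
This proves the lemma. \done

\head{Lemma 6}
Let $T\subseteq Q\setminus S$ and $\rho=J(S)/J(S\cup T)$. Then
\begin{equation}
\label{e:group}
\sum_{i\in T}d_i\ge mJ(S)\max\Big\{\rho-1,\ \frac{\rho^2-1}{4\chi^2}\Big\}.
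\end{equation}

\head{Proof}
Write $X=X^S$, $J=J(S)$ and $M=\Sigma(S\cup T)$. For $\xi=(\xi_i)_{i\in T}$, the number $\xi^T\tilde V_T\xi$ is the minimum of the quadratic form of $V_{S\cup T}$ over all extensions of $\xi$. It is therefore at least $m\sum_{i\in T}\xi_i^TV_i\xi_i$. Thus $\tilde V_T^{-1}\preceq m^{-1}\diag(V_i^{-1})_{i\in T}$. Since $\tilde C_T$ is the stack of the $\tilde C_i$, equation \eqref{e:schur} yields
\begin{equation}
\label{e:up}
E_{S\cup T}(X)\le J+\frac1m\sum_{i\in T}d_i .
\end{equation}

We bound the same energy from below by applying \eqref{e:energy} to the set $S\cup T$. As $\tr X_0=J$, the Cauchy--Schwarz inequality gives, just as in \cite{Mussmann},
\[
\tr(X_0^TM^{-1}X_0)\ge J^2/\tr M=\rho J .
\]
For the remainder term, put
\[
u=\|W^{-1/2}\D X\|,\qquad v=\|W^{1/2}M^{-1}X\| .
\]
We have $u^2\le E_S(X)=J$, $\|\D X\|\le\lambda_1(W)^{1/2}u$ and $\|M^{-1}X\|\le\lambda_n(W)^{-1/2}v$. Lemma 5 now gives
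\[
\rho J\le2\chi uv\le2\chi\sqrt J\,v .
\]
Hence $v-u\ge\sqrt J\,(\rho/(2\chi)-1)$. The remainder in \eqref{e:energy} is at least $(v-u)^2$ by the triangle inequality. Comparing with \eqref{e:up}, we get $\sum_{i\in T}d_i\ge mJ\psi$, where
\[
\psi=\rho-1+\Big(\max\Big\{0,\frac{\rho}{2\chi}-1\Big\}\Big)^2 .
\]
Clearly $\psi\ge\rho-1$. If $1\le\rho\le2\chi$, then $\rho+1\le4\chi^2$, and so $\psi\ge(\rho^2-1)/(4\chi^2)$. If $\rho>2\chi$, then
\[
\psi=\frac{\rho^2}{4\chi^2}+\rho\Big(1-\frac1\chi\Big)\ge\frac{\rho^2}{4\chi^2}.
\]
In both cases \eqref{e:group} holds. \done

Lemmas 4 and 6 lead to our main theorem.

\head{Theorem 1}
Suppose that $A$ is stable, $W\succ0$ and $V\succ0$. Let $\bar r$ be any upper bound on $J(\emptyset)/J(S_{opt})$, for example $\bar r=\alpha$. Then
\begin{align}
r_{greedy}&\le\Big[1-(1-\bar r^{-1})\,e^{-1/\eta}\Big]^{-1},\label{e:main1}\\
r_{greedy}&\le\Big[1-(1-\bar r^{-2})\,e^{-1/(2\chi^2\eta)}\Big]^{-1/2}.\label{e:main2}
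\end{align}
In particular,
\begin{equation}
\label{e:main3}
\begin{split}
r_{greedy}&\le\min\Big\{\alpha,\ \eta+1,\ \sqrt{2\chi^2\eta+1}\Big\}\\
&\le2\min\{\alpha,\ \eta,\ \chi\sqrt\eta\}.
\end{split}
\end{equation}

\head{Proof}
Let $r_k=J(S_k)/J(S_{opt})$, so that $\bar r\ge r_0\ge\dots\ge r_q\ge1$. Put $\gamma_1=\eta$ and $\gamma_2=2\chi^2\eta$. We claim that for $p\in\{1,2\}$ and $k<q$,
\begin{equation}
\label{e:rec}
1-r_{k+1}^{-p}\le\Big(1-\frac1{q\gamma_p}\Big)\big(1-r_k^{-p}\big).
\end{equation}
This is clear if $r_k=1$. Otherwise $T=S_{opt}\setminus S_k$ is nonempty and has at most $q$ elements. Moreover $J(S_k)/J(S_k\cup T)\ge r_k$. By Lemmas 4 and 6, some sensor in $T$ lowers the cost by at least $\delta J(S_k)$, where
\[
\delta=\frac{r_k^p-1}{p\,q\,\gamma_p}.
\]
The greedy choice does at least as well. Hence $r_{k+1}\le(1-\delta)r_k$, and in particular $\delta<1$. Since $(1-\delta)^{-p}\ge1+p\delta$,
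\[
r_{k+1}^{-p}\ge r_k^{-p}+\frac{1-r_k^{-p}}{q\gamma_p},
\]
which is \eqref{e:rec}. Iterating it $q$ times, as in \cite{Nemhauser,Das}, gives
\[
1-r_q^{-p}\le e^{-1/\gamma_p}(1-\bar r^{-p}).
\]
These are \eqref{e:main1} and \eqref{e:main2}. Because $e^{-1/\gamma}\le\gamma/(\gamma+1)$, they imply $r_q^p\le\gamma_p+1$. Finally, $\Sigma(S_{opt})\succeq W$ gives $r_q\le r_0\le\alpha$. The last inequality in \eqref{e:main3} uses $\eta,\chi\ge1$. \done

The bound is simplest for contractive systems with isotropic state noise. Every stable normal matrix $A$ is contractive.

\head{Corollary 1}
Suppose that $\|A\|_2\le a<1$, that $W=wI$ with $w>0$, and that the sensor noise is uncorrelated. Then
\begin{equation}
\label{e:sqrt}
r_{greedy}\le\sqrt{2h+3}.
\end{equation}
If in addition $w\|R_i\|_2\le s$ for every $i$, then
\begin{equation}
\label{e:theta}
r_{greedy}\le\sqrt{8\theta^2+3},\qquad\theta\triangleq\frac{\min\{1,\sqrt s\}}{1-a^2}.
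\end{equation}

\head{Proof}
Here $\chi=1$ and $\eta=1+h$, which gives \eqref{e:sqrt}. If $s\le1$, then $h\le s/(1-a)^2\le4\theta^2$. If $s>1$, then $r_{greedy}\le\alpha\le\sum_{t\ge0}a^{2t}=\theta$. \done

\head{Remark 1}
Theorem 1 improves on $r_{Liu}$ by an unbounded factor. For example, let $A$ be normal with spectral radius $a$, let $W=I$, and take uncorrelated sensors with $\|R_i\|_2\le(1-a)^2$. Then $h\le1$, so $r_{greedy}\le\sqrt5$ for all $n$, $q$ and $|Q|$. In contrast, Lemma 2 gives $r_{Liu}\ge3/(8(1-a^2))$, which diverges as $a\to1$.

We do not claim that our bound is the smaller one on every instance. However, for uncorrelated noise, \eqref{e:main1} with $\bar r=r_{old}$ gives
\[
r_{greedy}\le r_{old}-\frac{r_{old}(r_{old}-1)}{r_{old}+\eta}.
\]
By Lemma 2, this never exceeds $r_{Liu}$ by more than $1/4$. It is below $r_{Liu}$ whenever the subtracted term exceeds $1/4$.

\head{Remark 2}
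Theorem 1 contains the static bound \eqref{e:muss}. Take
\[
A=\begin{bmatrix}0&0\\ tI&0\end{bmatrix},\quad
W=\begin{bmatrix}H^{-1}&0\\0&I\end{bmatrix},\quad
C_i=\begin{bmatrix}c_i^T&0\end{bmatrix},
\]
with $V=I$. Then $h=h_0$ and $J(S)=\tr W+t^2f(S)$. Letting $t\to\infty$ in \eqref{e:main1} recovers \eqref{e:muss}. In this limit $\chi\to\infty$, so the linear lower bound of \cite{Mussmann} is consistent with \eqref{e:main2}.

\subsection{On Diagonally Dominant Sensor Noise}

Theorem 1 applies to the greedy algorithm run on the true cost with correlated noise. It gives the following guarantee in the setting proposed at the end of \cite{Liu}.

\head{Corollary 2}
Suppose that the sensors are scalar and that $\sum_{j\ne i}|V_{ij}|\le\beta V_{ii}$ for all $i$, where $0\le\beta<1$. Then
\[
r_{greedy}\le\min\Bigg\{\alpha,\ 1+\frac{1+h}{1-\beta},\ \sqrt{1+\frac{2\chi^2(1+h)}{1-\beta}}\Bigg\}.
\]

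\head{Proof}
The symmetric matrix $V-(1-\beta)\diag(V_{ii})$ is positive semi-definite by Gershgorin's theorem. Hence $m\ge1-\beta$, and \eqref{e:main3} applies. \done

\section{Worst Case Systems}

In this section we test the bounds against explicit systems, all with uncorrelated sensor noise. The three-sensor examples follow the usual bad example for greedy covering. Encoding a covering problem in KFSS is an idea of Ye et al. \cite{Ye}. What we add is a choice of subsystems for which the gap matches Theorem 1 and Corollary 1.

\subsection{General Stable Systems}

\head{Theorem 2}
Fix $\bar\alpha,\bar\eta,\bar\chi\ge1$ and let $\Lambda=\min\{\bar\alpha,\bar\eta,\bar\chi\sqrt{\bar\eta}\}$. Let $\mathcal C$ be the class of instances with $V=I$, $\alpha\le\bar\alpha$, $\eta\le\bar\eta$ and $\chi\le\bar\chi$, where vector-valued sensors are allowed.
\begin{itemize}
\item[(a)] Every instance in $\mathcal C$ has $r_{greedy}\le2\Lambda$. Some instance in $\mathcal C$ with $n=12$, $|Q|=3$ and $q=2$ has $r_{greedy}\ge\Lambda/120$.
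\item[(b)] If $\Lambda>60$ and P${}\ne{}$NP, then no polynomial time algorithm has performance ratio at most $\Lambda/60$ on all instances in $\mathcal C$ with rational data.
\end{itemize}

\head{Proof}
The upper bound is Theorem 1. If $\Lambda\le60$, the instance $A=0$, $W=I$, $C_i=0$ proves (a). Assume from now on that $\Lambda>60$.

\emph{The block.} Put $\bar h=\bar\eta-1$ and define positive numbers by
\[
a^2=1-\frac1{\bar\alpha},\quad w=\frac{\bar\chi^2+1}2,\quad
c_1^2=\frac{\bar h}{8\bar\alpha^2w},\quad c_2^2=\frac{\bar h}{2w}.
\]
A block is the two-state system with
\[
A_0=\begin{bmatrix}a&0\\0&0\end{bmatrix},\qquad
W_0=\begin{bmatrix}w&w-1\\w-1&w\end{bmatrix}.
\]
To observe a block is to measure it through $C_0=\diag(c_1,c_2)$ with noise covariance $I$. The eigenvalues of $W_0$ are $\bar\chi^2$ and $1$, and $K=1$, so the block has $\chi=\bar\chi$. Its cost when unobserved is $J_0=w(\bar\alpha+1)$, so $\alpha\le\bar\alpha$. Since $1/(1-a)\le2\bar\alpha$, for $|z|=1$ we have
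\[
\|C_0(zI-A_0)^{-1}W_0^{1/2}\|_F^2\le4\bar\alpha^2c_1^2w+c_2^2w=\bar h .
\]

\emph{The cost $J_1$ of a block observed once.} Denote the states by $x,x'$, the state noises by $\omega,\omega'$, and the outputs by $y=c_1x+v$ and $y'=c_2x'+v'$. Since $x'_{k+1}=\omega'_k$,
\begin{align*}
x_{k+1}&=ax_k+y'_{k+1}/c_2+\xi_k,\\
\xi_k&=\omega_k-\omega'_k-v'_{k+1}/c_2 .
\end{align*}
The process $\xi$ is white and independent of $v$, with variance $\nu=2+2w/\bar h$. Consider the estimator
\[
\hat x_{k+1}=(1-g)\big(a\hat x_k+y'_{k+1}/c_2\big)+g\,y_{k+1}/c_1 .
\]
Its error $\varepsilon_k=x_k-\hat x_k$ obeys
\[
\varepsilon_{k+1}=(1-g)(a\varepsilon_k+\xi_k)-g\,v_{k+1}/c_1 .
\]
This is the error equation of a scalar filter with state noise variance $\nu$ and measurement noise variance $c_1^{-2}$. Let $g$ be its steady state Kalman gain. The limiting error variance $p$ then satisfies
\[
c_1^2=\frac1p-\frac1{a^2p+\nu}\le\frac1p-\frac1{p+\nu}\le\frac\nu{p^2}.
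\]
The predictor $(a\hat x_k,0)$ of the next state has limiting mean square error $a^2p+2w$, and the Kalman predictor is no worse. Hence $J_1\le2w+\sqrt\nu/c_1$. Using $J_0\ge w\bar\alpha$, $w\ge\bar\chi^2/2$ and $\bar h\ge\bar\eta/2$,
\begin{align*}
\frac{J_1}{J_0}&\le\frac2{\bar\alpha}+\sqrt{\frac{16}{w\bar h}+\frac{16}{\bar h^2}}\\
&\le\frac2{\bar\alpha}+\frac8{\bar\chi\sqrt{\bar\eta}}+\frac8{\bar\eta}\le\frac{18}\Lambda .
\end{align*}
We now decrease $a,w,c_1,c_2$ slightly, where necessary, to make them rational, keeping $w\ge1$. The bounds $\alpha\le\bar\alpha$, $h\le\bar h$ and $\chi\le\bar\chi$ are preserved. The formula for $J_0$ and the bound on $J_1$ are continuous in these four numbers, so we can retain
\begin{equation}
\label{e:gap}
J_1<20J_0/\Lambda .
\end{equation}

\emph{Set systems.} Given a family of subsets of $\{1,\dots,N\}$, take $N$ independent blocks. For each subset, take one sensor that observes the blocks in it, with all measurement noises independent. The transfer function of each sensor is block diagonal up to zero columns, so this instance belongs to $\mathcal C$. The cost of a selection is a sum over the blocks. An uncovered block contributes $J_0$. A covered block contributes at most $J_1$, with equality if it is covered once.

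(a) Take $N=6$, $q=2$ and the sets $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,2,4,5\}$. Since $J_1<J_0$, the greedy algorithm starts with the third set. Either second choice leaves a block uncovered. The first two sets cover every block, so $r_{greedy}\ge J_0/(6J_1)>\Lambda/120$.

(b) Apply the construction to an instance of Feige's problem (Appendix B). If $q$ sets cover all elements, then $J(S_{opt})\le NJ_1$. By \eqref{e:gap}, an algorithm with ratio at most $\Lambda/60$ returns a selection of cost less than $NJ_0/3$. That selection covers more than $2N/3$ elements. Counting the covered elements thus distinguishes the two cases of an NP-hard problem. \done

\subsection{Contractive Systems with Scalar Sensors}

In the setting of Corollary 1, vector-valued sensors are not needed. One scalar sensor can track several modes if their frequencies differ.

\head{Theorem 3}
There is an absolute constant $c_0>0$ with the following property. Fix $0<a<1$ and $s>0$, and let $\theta$ be as in \eqref{e:theta}. Consider the instances with $\|A\|_2\le a$, $W=I$, and uncorrelated scalar sensors with $\|R_i\|_2\le s$.
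\begin{itemize}
\item[(a)] One of them, with $n=4$, $|Q|=3$ and $q=2$, has $r_{greedy}\ge\theta/12$. Hence the supremum of $r_{greedy}$ over this class is within absolute constant factors of $1+\theta$.
\item[(b)] If P${}\ne{}$NP, then no polynomial time algorithm has performance ratio at most $c_0\theta$ on all such instances with rational data.
\end{itemize}

\head{Proof}
Write $\tau=1/(1-a^2)$.

(a) Let $A=\diag(a,-a,a,-a)$, and let
\[
\begin{bmatrix}C_1\\C_2\\C_3\end{bmatrix}
=\frac1{\sqrt2}\begin{bmatrix}1&1&0&0\\0&0&1&1\\0&1&1&0\end{bmatrix},
\]
with $V=\diag\big(\frac9{8s},\frac9{8s},\frac1s\big)$. Each sensor alone observes a copy of the system in Appendix C with $d=2$, $U=\diag(1,-1)$ and $c=(1,1)^T/\sqrt2$. The third sensor is the most accurate, so the greedy algorithm takes it first. After the second step, one independent state is still unobserved, and so $J(S_2)\ge\tau$. By Appendix C,
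\[
J(\{1,2\})\le6+\frac6{\sqrt s}\le\frac{12}{\min\{1,\sqrt s\}} .
\]
Thus $r_{greedy}\ge\theta/12$. The claim about the supremum follows from Corollary 1 and $r_{greedy}\ge1$.

(b) Suppose first that $a$ and $s$ are rational. Take an instance of Petrank's problem (Appendix B). We may assume that it has at least $q$ triples. Give each element an independent subsystem with identity noise covariance. Its dynamics matrix is $a$, $-a$ or $a\Omega$, according to which of the three classes contains the element, where
\[
\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
A triple then corresponds to four states. Its sensor measures one half of their sum, with noise variance $1/s$.

Let $U=\diag(1,-1,\Omega)$ and $c=\frac12(1,1,1,1)^T$. Then $U^4=I$, and
\[
c^TU^jc=\tfrac14+\tfrac14(-1)^j+\tfrac12\cos(j\pi/2)=0
\]
for $j=1,2,3$. So Appendix C applies with $d=4$. If there is a perfect matching, then
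\[
J(S_{opt})\le q\Big(10+\frac8{\sqrt s}\Big)\le\frac{18q\tau}{\theta}.
\]
Each uncovered element costs at least $\tau$. In this case, a selection with ratio below $\epsilon_0\theta/18$ therefore leaves fewer than $\epsilon_0q$ elements uncovered.

Suppose that $q$ triples leave $u$ elements uncovered. Go through them in order, and discard each triple that meets an earlier one. A discarded triple covers at most two new elements, so at most $u$ triples are discarded. The rest form a matching of size at least $q-u$. Hence, in the second case of Petrank's problem, every selection leaves at least $\epsilon_0q$ elements uncovered. Achieving a ratio below $\epsilon_0\theta/18$ is thus NP-hard.

For general $a$ and $s$, decrease them to rational values for which $\theta$ falls by less than ten percent. The statement follows with $c_0=\epsilon_0/20$. \done

For $s\le1$, the instance in part (a) has $h\le4\theta^2$, and hence $r_{greedy}\ge\theta/12\ge\sqrt h/24$. Since $\theta$ can be arbitrarily large, the square root in \eqref{e:sqrt} is the correct order even for four states and three scalar sensors.

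\section{Conclusion and Future Work}

For stable systems with positive definite noise covariances, and with vector-valued sensors allowed, we showed that the worst case greedy ratio in the {\it a priori} KFSS problem has order $\min\{\alpha,\eta,\chi\sqrt\eta\}$. In terms of these parameters, the greedy algorithm is within an absolute constant of the best polynomial time algorithm unless P${}={}$NP. For contractive dynamics with isotropic state noise, the dependence on the signal-to-noise ratio is a square root, and scalar sensors already attain it.

We have not determined the best constants, and our lower bounds for scalar sensors cover only the case $\chi=1$. Unstable systems and unequal sensor costs are also left for future work.

\section*{APPENDIX}

\subsection*{A. Two Matrix Inequalities}

\emph{Mirsky's inequality} \cite{Mirsky}. For real $n\times n$ matrices $G$ and $G'$,
\[
\sum_{k=1}^n\big(\sigma_k(G)-\sigma_k(G')\big)^2\le\|G-G'\|_F^2 .
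\]

\emph{Ruhe's inequality} \cite{Ruhe}. For positive semi-definite $n\times n$ matrices $G$ and $G'$,
\[
\tr(GG')\ge\sum_{k=1}^n\lambda_k(G)\,\lambda_{n+1-k}(G').
\]

\subsection*{B. Two Hardness Theorems}

\emph{Feige's theorem} \cite[Section 5]{Feige}. Fix $\epsilon>0$. Given a family of subsets of $\{1,\dots,N\}$ and an integer $q$, it is NP-hard to distinguish the case where some $q$ sets cover all elements from the case where any $q$ sets cover at most $(1-1/e+\epsilon)N$ elements. We use it with $1-1/e+\epsilon=2/3$.

\emph{Petrank's theorem} \cite{Petrank}. An instance of three-dimensional matching consists of three disjoint classes of $q$ elements and a family of triples, each with one element from each class. There is a constant $\epsilon_0>0$ for which it is NP-hard to distinguish the case where $q$ disjoint triples exist from the case where every family of disjoint triples has at most $(1-\epsilon_0)q$ members.

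\subsection*{C. Cyclic System Lemma}

Let $U$ be an orthogonal $d\times d$ matrix with $U^d=I$, and suppose that $c,Uc,\dots,U^{d-1}c$ are orthonormal. Let $A=aU$ with $0<a<1$, let $W=I$, and let one sensor measure $c^Tx$ with noise variance $1/s$. Then the cost is strictly decreasing in $s$, and it is at most
\[
\frac{d(d+1)}2+d\sqrt{\frac ds}.
\]

Proof: In the basis $Uc,\dots,U^dc=c$, the matrix $U$ is a cyclic shift and the sensor measures the last coordinate. The Riccati recursion preserves diagonal matrices, so its limit $\Sigma$ is diagonal. Let $p=(\Sigma_{dd}^{-1}+s)^{-1}$. Then \eqref{e:dare} reads
\[
\Sigma_{11}=1+a^2p,\qquad\Sigma_{j+1,j+1}=1+a^2\Sigma_{jj}\quad(j<d).
\]
Hence $\Sigma_{jj}\le j+p$, and
\[
s=\frac1p-\frac1{\Sigma_{dd}}\le\frac1p-\frac1{p+d}\le\frac d{p^2}.
\]
Summing the diagonal entries gives the bound. The cost is nonincreasing in $s$ by \eqref{e:var}. By the equations above, the cost determines $p$, and $p$ determines $s$. So the cost is strictly decreasing. \done

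\end{document}
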